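# Optimal bins for the Lego discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lego discrepancy of $N$ random points in $M$ bins is Pearson's $\chi^2$-statistic. We determine how close its law can come to the $\chi^2$-distribution, in Kolmogorov distance, if $M\to\infty$ and the sizes of the bins may be chosen freely. If $N^2/M\to\infty$ and $N$ grows at most like a power of $M$, the smallest error is asymptotic to $\sqrt M/(6\sqrt\pi N)$. Bins of two slightly different sizes attain it, and equal bins are worse by a factor of four. If $N\to\infty$ and $N^2/M\to0$, the smallest error is asymptotic to $N^2/M$. If $N^2/M$ stays between two positive constants, no choice of bins makes the error vanish.

## 1 Introduction

The Lego discrepancy $D_N$ measures how unevenly $N$ points are spread over $M$ bins with measures $w_1,\dots,w_M$. Its value is usually judged against the $\chi^2$-distribution with $M-1$ degrees of freedom. Whoever tests a point set is free to choose the bins, and since Mann and Wald [2] the custom has been to make them equal. We ask how accurate the $\chi^2$-distribution can be made by the best choice. For independent uniform points, put

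$$
d(w)=\sup_x\big|\mathsf P[D_N\le x]-\mathsf P[\chi^2_{M-1}\le x]\big|,\qquad \Delta(N,M)=\inf_w d(w),
$$

where the infimum is over all positive $w_1,\dots,w_M$ with sum one.

Van Hameren and Kleiss [1] used Feynman diagrams to study limits in which $N$ grows like $M^\alpha$. For asymptotically equal bins they found a Gaussian limit if $\alpha>\frac12$, so that most bins may be empty. At $\alpha=\frac12$ equal bins give a Poisson law, and beyond a critical line their expansion gives no limit. Rigorous limit theorems for many bins include those of Steck [3] and Morris [4]. Rempała and Wesołowski [5] proved the division into Gaussian, Poisson and degenerate limits under moment conditions that include $\sum_n1/w_n-M^2=o(MN)$. They also noted that a sum of independent variables dominates if this quantity is much larger than $MN$. The same threshold appears in the empirical rule $N^2/M\ge10$ of [6].

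The error has been studied for given bins. For fixed $M$ and $w$ it is $O(N^{-(M-1)/M})$ [7], and $O(1/N)$ if $M\ge6$ [8]. Explicit upper bounds for bins with $Nw_n\ge1$ are given in [9], and Edgeworth expansions for growing $M$, under conditions on the bins, in [10]. A lower bound for $\Delta$ must also cover binnings with very large or very small bins, whose effects might cancel the leading error. We know of no earlier determination of $\Delta$.

First, we will show that no such cancellation is possible. If $M\to\infty$, $N^2/M\to\infty$ and $N$ is bounded by a power of $M$, then $\Delta\sim\sqrt M/(6\sqrt\pi N)$. Equal bins miss this optimum by a factor of four. We will then see that $\alpha=\frac12$ is an obstruction for every binning, but that the $\chi^2$-distribution can be recovered *below* it. An explicit family of bins has error at most $N(N+4)/M$ if $N^2/M\to0$, and this is asymptotically optimal if also $N\to\infty$.

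## 2 The discrepancy as a sum over points and pairs

Let $x_1,\dots,x_N$ be the labels of the bins in which the points fall. They are independent, with $\mathsf P[x_k=n]=w_n$. If $\mathcal N_n$ is the number of points in bin $n$ and $\mu_n=Nw_n$, then

$$
D_N=\sum_n\frac{(\mathcal N_n-\mu_n)^2}{\mu_n}=\sum_n\frac{\mathcal N_n^2}{\mu_n}-N .
$$

We work with $\hat D=(D_N-M+1)/\sqrt{2M}$, which is scaled like the $\chi^2$-distribution rather than by its own variance. Its distribution function and characteristic function are $F$ and $f$. Those of $(\chi^2_{M-1}-M+1)/\sqrt{2M}$ are $F_0$ and $f_0$. Thus $d=\|F-F_0\|$, where $\|\cdot\|$ is the supremum norm. Define

$$
\lambda=\frac{\sqrt{2M}}N,\qquad \beta_n=\frac1{\mu_n\sqrt{2M}}-\frac\lambda2,\qquad\delta=\frac{N-1}{\sqrt{2M}} .
$$

The $\beta_n$ vanish for equal bins. They always satisfy

$$
\beta_n>-\frac\lambda2,\qquad \sum_n\mu_n\beta_n=0,\qquad \frac1M=w_n+\sqrt{\frac2M}\,\mu_n\beta_n . \tag{1}
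$$

As in [5], we separate single points from pairs:

$$
\hat D=S+J-\delta,\qquad S=\sum_k\beta_{x_k},\qquad J=\sum_{k<l}\mathbf 1[x_k=x_l]\,(\lambda+2\beta_{x_k}). \tag{2}
$$

Here $J\ge0$. The variable $J-\delta$ is $2/(N\sqrt{2M})$ times the sum of the variables $\mathbf 1[x_k=x_l]/w_{x_k}-1$. These are centered and uncorrelated, with variance $M-1$. Hence $\mathsf EJ=\delta$ and $\mathsf E(J-\delta)^2\le1$.

## 3 Sequences of binnings and notation

All limits are taken for $M\to\infty$, possibly along a subsequence, with $N$ and $w$ depending on $M$. We write $a\sim b$ if $a/b\to1$. The letters $c,C$ denote positive constants that may change from line to line. The standard normal distribution function and density are $\Phi$ and $\phi$. Each moment of $F_0$ is bounded in $M$, and $F_0'\to\phi$ uniformly.

In [1], binnings are classified by the sums $M_p=\sum_nw_n^{1-p}$. A single tiny bin can make these arbitrarily large, so we use instead

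$$
\kappa=\sum_n\kappa_n,\qquad\kappa_n=\mu_n\min(\beta_n^2,|\beta_n|).
$$

If all $|\beta_n|\le1$, then $\kappa/\lambda=(M_2-M^2)/(2M)^{3/2}$. The characteristic function of $S$ is $\psi^N$, where $\psi(t)=\sum_nw_ne^{it\beta_n}$. We put

$$
\Psi(t)=N(\psi(t)-1)=\sum_n\mu_n(e^{it\beta_n}-1-it\beta_n),\qquad\Psi^*(r)=\sup_{|t|\le r}|\Psi(t)| .
$$

Separating the bins with $|\beta_n|\le1$ from the others gives

$$
|\Psi(t)|\le2\kappa(|t|+t^2),\qquad \mathsf E|\hat D|\le1+\sqrt\kappa+2\kappa . \tag{3}
$$

**Lemma 1.**

1. For $r>0$, we have $\sum_n\mu_n\min(r^2\beta_n^2,1)\le C\Psi^*(r)$.
2. If $\lambda\le2$ and $r\le1$, then $\kappa\le Cr^{-2}\Psi^*(r)$.
3. If $d(w)\to0$, then $S$ is tight, and $\sup_M\Psi^*(r)\to0$ as $r\to0$.

*Proof.* The average of $-\operatorname{Re}\Psi$ over $[0,r]$ is $\sum_n\mu_n(1-\sin(r\beta_n)/(r\beta_n))$, which gives part 1.

For $y\ge-1$ we have $\min(y^2,|y|)\le y-\sin y+C\min(y^2,1)$. Take $y=r\beta_n$, multiply by $\mu_n$ and sum. The terms $y-\sin y$ add up to $-\operatorname{Im}\Psi(r)$, and part 2 follows.

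If $d\to0$, then $\hat D$ is tight, and by (2) so is $S$. For each $\epsilon\le\frac12$ there is therefore an $r$ with $|\psi^N-1|\le\epsilon$ on $[-r,r]$ for all $M$. On this interval the continuous logarithm satisfies $N|\log\psi|\le2\epsilon$. Since $|\psi|\le1$, we have $|\psi-1|\le|\log\psi|$, so $\Psi^*(r)\le2\epsilon$. ∎

## 4 Rules for a single bin

Let $P$ be a Poisson variable with mean $\mu$, and put

$$
\xi=\mu^{-1/2},\qquad Z=\xi(P-\mu),\qquad Y=Z^2-\xi Z-1=\frac{P(P-1)}\mu-2P+\mu .
$$

The cumulant of $Z$ of order $j\ge2$ is $\xi^{j-2}$. It follows that

$$
\mathsf EY=\mathsf EYZ=0,\qquad \mathsf EY^2=\mathsf EYZ^2=2,\qquad\mathsf EY^2Z=4\xi,\qquad\mathsf EY^3=8+4\xi^2 . \tag{4}
$$

### 4.1 Low frequencies

For real $\tau$ and $v$, let $h=h_\mu(\tau,v)=\mathsf E\exp(i\tau Y+iv(P-\mu))$. We abbreviate

$$
z=i\tau,\qquad\eta=\frac{2z}{1-2z},\qquad\ell=-z-\tfrac12\log(1-2z),
$$

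$$
u=\sqrt\mu\,v,\qquad\Lambda=\mu(e^{iv}-1-iv),\qquad\rho=\mu|e^{iv}-1|^2=-2\operatorname{Re}\Lambda,
$$

$$
b=\ell-\tfrac12(1+\eta)\mu v^2+\tfrac16(1+\eta)^3\mu(iv)^3+\tfrac12\eta^2iv+\frac{2z^3}{3\mu}.
$$

**Lemma 2.** The following bounds hold uniformly in $\mu>0$ and $v$.

1. $|h-e^\Lambda|\le|\tau|\rho e^{-\rho/2}+\tau^2$.
2. For each integer $k\ge1$ and $|\tau|\le\tau_0(k)$, we have $|h|\le e^{3\tau^2}\max(e^{-\rho/4},|\tau|^k)$.
3. If $|\tau|\le\min(1,\mu)$ and $|v|\le1$, then $|h-e^b|\le C(1+|u|)^C\,(\tau^4/\mu+\tau^4/\mu^2+\mu v^4)$.

*Proof.* For part 1, expand $e^{i\tau Y}$ to first order, and use $\mathsf E[Ye^{iv(P-\mu)}]=\mu(e^{iv}-1)^2e^\Lambda$ and $\mathsf EY^2=2$.

Part 2 follows from part 1 if $\rho\le4$. If $\rho>4$, then $\mu>1$, so the moments of $Y$ are bounded. Each $\mathsf E[Y^je^{iuZ}]$ is a combination, with bounded coefficients, of $u$-derivatives of $e^\Lambda$ of order at most $2j$. We have $|\partial_u\Lambda|=\sqrt\rho$, and the higher derivatives of $\Lambda$ are bounded by one. Expanding $e^{i\tau Y}$ to order $k$ gives, for small $\tau$,

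$$
|h|\le e^{-\rho/2}(1+C|\tau|\rho^k)+C|\tau|^{k+1}\le\tfrac12e^{-\rho/4}+\tfrac12|\tau|^k .
$$

For part 3, let $b^{(3)}$ be the Taylor polynomial of $b$ of degree three in $(\tau,v)$. By (4), both $h$ and $e^b$ have the Taylor polynomial $1+b^{(3)}$.

If $\mu<1$, then $\mathsf EY^4\le C\mu^{-2}$ and $\mathsf E(P-\mu)^4\le4\mu$. Hence $h-1-b^{(3)}=O(\tau^4/\mu^2+\mu v^4)$. Also $|b|\le C(\tau^2+\mu v^2)$, so

$$
e^b-1-b^{(3)}=O\big(\tau^4+|\tau|^3|v|+\mu\tau^2v^2+\mu|\tau||v|^3+\mu^2v^4\big).
$$

By Young's inequality this obeys the same bound.

If $\mu\ge1$, regard $h-e^b$ as a function of $(\tau,u)$. We show in Appendix A that its fourth derivatives are $O(\xi^2(1+|u|)^C)$. Taylor's theorem then gives $|h-e^b|\le C(1+|u|)^C\xi^2(\tau^4+u^4)$. ∎

### 4.2 High frequencies

Let $\langle a\rangle$ be the distance from $a$ to $2\pi\mathbf Z$, and let $g=g_\mu(a,v)=|\mathsf E\exp(ia\binom P2+ivP)|$.

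**Lemma 3.** If $\mu\le2$, then $g\le\exp(-c\mu\langle v\rangle^2-c\mu^2\langle a\rangle^2)$. If $\mu\ge\frac12$, then $g\le\exp(-c\min(\mu^2\langle a\rangle^2,1))$.

*Proof.* Put $p_k=\mathsf P[P=k]$ and $\vartheta_k=a\binom k2+vk-\vartheta$, with $\vartheta$ chosen such that $g=\sum_kp_k\cos\vartheta_k$. In

$$
1-g^2=\sum_{j,k}p_jp_k(1-\cos(\vartheta_j-\vartheta_k)),
$$

keep the terms $(0,1)$ and $(0,2)$. For $\mu\le2$ they give at least $c\mu\langle v\rangle^2+c\mu^2\langle a+2v\rangle^2$. The first claim follows, since $\langle a\rangle\le\langle a+2v\rangle+2\langle v\rangle$.

For $\mu\ge\frac12$, let $m=\lceil\sqrt\mu\,\rceil$. There are $3m$ consecutive integers with $p_k\ge c/m$, and on them $\sum\langle\vartheta_k\rangle^2\le Cm(1-g)$. We use Weyl's differencing identity

$$
\vartheta_{k+j+l}-\vartheta_{k+j}-\vartheta_{k+l}+\vartheta_k=ajl .
$$

Averaging over $m$ values of $k$ gives $\langle ajl\rangle^2\le C(1-g)$ for $1\le j,l\le m$. The products $1,2,\dots,m,2m,\dots,m^2$ at most double at each step. One of them therefore has $\langle ajl\rangle\ge\min(m^2\langle a\rangle,\pi/2)$. ∎

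## 5 Analysis of the characteristic function

In this section $\lambda\to0$ and $N\le M^A$ for a fixed $A$. We put $L=\log(1/\lambda)$ and $T=B\sqrt L$, where $B$ is any fixed positive number.

**Proposition 4.** For every sequence of binnings with bounded $\kappa$,

$$
f(t)=f_0(t)\exp\Big(\Psi(t)+\frac\lambda6(it)^3\Big)+\mathcal R(t),
$$

where

$$
\sup_{|t|\le T}|\mathcal R(t)|+\int_{-T}^T\frac{|\mathcal R(t)|}{|t|}\,dt=o(\lambda+\kappa).
$$

In the language of [1], $\Psi$ accounts for the diagrams with one fermion loop, and $\lambda(it)^3/6$ is the two-loop term that survives for equal bins. What we need is that the remainder is small without any condition on individual bins.

*Proof.* We write $X\lesssim X'$ for $|X|\le CL^CX'$, and put $\omega=\max(\lambda,M^{-1/2})^{1/2}$. Since $1/N=\lambda/\sqrt{2M}$ and $1/\lambda\le M^A$, we have

$$
\max(\lambda,M^{-1/2},N^{-1/2})\le\omega^2,\qquad N^{-1}\le\omega^2\lambda,\qquad\omega\le\lambda^c . \tag{5}
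$$

It suffices to prove $\mathcal R\lesssim\omega(\lambda+\kappa)$ on $[-T,T]$. Indeed, (3) gives $|\mathcal R(t)|\le C|t|$ for $|t|\le1$, which takes care of the part $|t|\le\lambda^2$ of the integral.

As in [3, 4, 10], we represent the $\mathcal N_n$ as independent Poisson variables $P_n$ with means $\mu_n$, conditioned on $\sum P_n=N$. On this event,

$$
D_N-M=\sum_nY_n+\sqrt{2M}\sum_n\beta_n(P_n-\mu_n).
$$

Put $\tau=t/\sqrt{2M}$, $\theta=s/\sqrt N$, $v_n=\theta+t\beta_n$ and $h_n=h_{\mu_n}(\tau,v_n)$. Fourier inversion and Stirling's formula give

$$
f(t)=e^z\big(1+O(N^{-1})\big)\int_{|s|\le\pi\sqrt N}\prod_nh_n\,\frac{ds}{\sqrt{2\pi}} . \tag{6}
$$

*The range $|s|>L$.* We have

$$
\sum_n\rho_n\ge\tfrac12N|e^{i\theta}-1|^2-\sum_n\mu_n|e^{it\beta_n}-1|^2\ge cs^2-C(1+t^2).
$$

Lemma 2(2) gives $|\prod h_n|\le\lambda^{-C}(e^{-cs^2}+|\tau|^k)$, with $C$ independent of $k$. Since $|\tau|\le M^{-1/3}$ and $1/\lambda\le N\le M^A$, this range contributes $O(\lambda^2)$ if $k$ is large enough.

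*The range $|s|\le L$.* Define

$$
\begin{aligned}
a_n={}&\ell+\mu_n(e^{it\beta_n}-1-it\beta_n)+\frac{\lambda(it)^3}{6M}-\tfrac12(1+\eta)\mu_n(\theta^2+2\theta t\beta_n)\\
&+\tfrac16(1+\eta)^3\mu_n(i\theta)^3+\tfrac12\eta^2i\theta .
\end{aligned}
$$

We claim that

$$
h_n-e^{a_n}\lesssim e_n,\qquad e_n=\omega(\kappa_n+\lambda w_n+\lambda/M). \tag{7}
$$

Because $|h_n|\le1$ and $L^Ce_n\to0$, it is enough to find $a'$ with $h_n-e^{a'}\lesssim e_n$ and $a'-a_n\lesssim e_n$. By (1), there are two cases.

Suppose that $|\beta_n|\le\omega$. Then $\kappa_n=\mu_n\beta_n^2$, so $2w_n|\beta_n|\le\omega\kappa_n+w_n/(\omega N)$. With (1) and (5), this yields

$$
(w_n+1/M)|\beta_n|\lesssim e_n . \tag{8}
$$

Lemma 2(3) applies, since $|\tau|/\mu_n=|t|(\beta_n+\lambda/2)\lesssim\omega$ and $v_n\lesssim\omega$. Moreover, $|u_n|\le|s|+|t|\sqrt\kappa\lesssim1$. Hence

$$
h_n-e^b\lesssim\omega(|\beta_n|+\lambda)/M+w_n/N+\omega^2\kappa_n\lesssim e_n .
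$$

The difference of the exponents is

$$
\begin{aligned}
b-a_n={}&-\mu_n\big[e^{it\beta_n}-1-it\beta_n+\tfrac12(1+\eta)t^2\beta_n^2\big]\\
&+\tfrac16(1+\eta)^3\mu_n\big[(iv_n)^3-(i\theta)^3\big]+\tfrac12\eta^2it\beta_n+\frac{(it)^3\beta_n}{3M}.
\end{aligned}
$$

As $\eta\lesssim M^{-1/2}$, this is $\lesssim\omega\kappa_n+(w_n+1/M)|\beta_n|$. Now (8) gives (7).

Suppose that $\beta_n>\omega$. Then $w_n<1/M$ and $\frac13M^{-1/2}\le\mu_n\beta_n\le M^{-1/2}$. Consequently $\kappa_n\ge\omega/(3\sqrt M)$, and (5) shows that $1/M$ and $1/\sqrt{NM}$ are at most $3e_n$. Since $\rho_n\lesssim1/M+\kappa_n$, Lemma 2(1) gives $h_n-e^\Lambda\lesssim e_n$. The second term of $a_n$ differs from $\Lambda$ by at most $\mu_n|\theta|(|\theta|+|t|\beta_n)$. This difference and all other terms of $a_n$ are $\lesssim1/M+1/\sqrt{NM}$. So (7) holds in this case too.

From (7) and $|h_n|\le1$, we obtain

$$
\Big|\prod_nh_n-\prod_ne^{a_n}\Big|\le\prod_n\big(1+|h_n-e^{a_n}|\big)-1\lesssim\omega(\lambda+\kappa).
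$$

By (1),

$$
\sum_na_n=M\ell+\Psi(t)+\frac\lambda6(it)^3-\tfrac12(1+\eta)s^2+\frac{q(s)}{\sqrt N},
$$

where $q(s)=\frac16(1+\eta)^3(is)^3+\frac12M\eta^2is$ is odd and $q\lesssim1$. In the integral over $|s|\le L$, the factor $e^{q/\sqrt N}$ may therefore be replaced by $\cosh(q/\sqrt N)$, which differs from one by $\lesssim1/N$. The remaining Gaussian integral equals $(1-2z)^{1/2}+O(\lambda^2)$.

Finally, $\ell$ and $\Psi$ have nonpositive real parts, $e^z(1-2z)^{1/2}=e^{-\ell}$, and $f_0=e^{(M-1)\ell}$. Inserting this in (6) proves the proposition. ∎

## 6 The optimal errors

For small $\lambda$, we define the *split bins* by giving $\lfloor M/2\rfloor$ bins each of the two measures

$$
\frac{1\pm\varepsilon}M,\qquad\varepsilon=M^{-1/4}\big(\log(1/\lambda)\big)^{-1/2}.
$$

If $M$ is odd, the last bin has measure $1/M$. We state the results here and derive them in the next section.

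**Theorem.** *Let $M\to\infty$.*

*(a) If $N^2/M\to\infty$ and $N\le M^A$ for a fixed $A$, then*

$$
\Delta(N,M)\sim\frac{\sqrt M}{6\sqrt\pi\,N}.
$$

*Split bins have $d\sim\Delta$, and equal bins have $d\sim4\Delta$. Every sequence of binnings with $d\sim\Delta$ satisfies $\kappa=o(\lambda)$.*

*(b) If $N^2/M\to0$, then for large $M$*

$$
\frac{N(N-1)}M-o\Big(\frac{N^2}M\Big)\le\Delta(N,M)\le\frac{N(N+4)}M .
$$

*In particular, $\Delta\sim N^2/M$ if also $N\to\infty$.*

*(c) If $N^2/M$ stays between two positive constants, then $\liminf\Delta(N,M)>0$.*

For $N$ asymptotic to a multiple of $M^\alpha$, the picture is as follows.

| | $0<\alpha<\frac12$ | $\alpha=\frac12$ | $\alpha>\frac12$ |
|---|---|---|---|
| best bins | $N^2/M$ | does not vanish | $\sqrt M/(6\sqrt\pi N)$ |
| equal bins | does not vanish | does not vanish | $2\sqrt M/(3\sqrt\pi N)$ |

The first entry for equal bins holds because $D_N=M-N$ with probability tending to one. The last is the value suggested by Esseen's expansion for lattice variables [11], and we include it for comparison. For $N=M=348$ it gives $0.02016$, against the value $0.019974$ computed from the exact distribution in [13].

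If the $Mw_n$ are bounded away from zero, the condition $\kappa=o(\lambda)$ in (a) reads $M_2-M^2=o(M^{3/2})$. The exponent $\frac32$ is the one at which the critical line of [1] has its corner.

## 7 Derivation of the optimal errors

We treat the cases $\lambda\to0$, $\lambda\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$ in turn.

### 7.1 $\lambda\to0$

The value claimed in (a) equals $\lambda\phi(0)/6$.

#### 7.1.1 Arbitrary bins

For the lower bound and the last assertion of (a), we may pass to a subsequence on which $d\le\lambda$ and $d/\lambda$ converges. By Lemma 1, $\kappa$ is bounded, so Proposition 4 applies. Both $f$ and $f_0$ tend to $e^{-t^2/2}$, and hence $e^\Psi\to1$ uniformly on $[-1,1]$. By continuity $\Psi^*(1)\to0$, and Lemma 1(2) gives $\kappa\to0$.

Consider the function

$$
H_M(x)=\frac\lambda6(1-x^2)\phi(x)+\sum_n\kappa_nk_{\beta_n}(x),\qquad k_y(x)=\frac{\Phi(x-y)-\Phi(x)+y\phi(x)}{\min(y^2,|y|)} .
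$$

Its Fourier–Stieltjes transform is $\hat H_M(t)=e^{-t^2/2}(\Psi(t)+\lambda(it)^3/6)$. By Proposition 4 and (3), for every fixed $T_0$,

$$
\int_{-T_0}^{T_0}\frac{|f-f_0-\hat H_M|}{|t|}\,dt=o(\lambda+\kappa).
$$

Let $\mathcal K$ be the Fejér probability density whose transform is supported on $[-T_0,T_0]$. Fourier inversion gives $\|\mathcal K*(F-F_0-H_M)\|=o(\lambda+\kappa)$. Both $\|H_M\|$ and $\|H_M'\|$ are $O(\lambda+\kappa)$, so $\|\mathcal K*H_M-H_M\|/(\lambda+\kappa)$ is uniformly small for large $T_0$. Therefore

$$
d\ge\|H_M\|-o(\lambda+\kappa). \tag{9}
$$

The function $y\mapsto k_y(x)$ extends continuously to the compact interval $[-1,\infty]$, with $k_0(x)=-\frac12x\phi(x)$ and $k_\infty=\phi$. Pass to a subsequence on which $\lambda/(\lambda+\kappa)\to p$ and on which the measures with masses $\kappa_n/(\lambda+\kappa)$ at the points $\beta_n$ converge weakly on this interval. Their limit $\nu$ has mass $1-p$. Since $\beta_n>-\lambda/2$, it is supported on $[0,\infty]$. Now (9) gives

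$$
p\lim\frac d\lambda\ge\|H\|,\qquad H(x)=\frac p6(1-x^2)\phi(x)+\int k_y(x)\,\nu(dy). \tag{10}
$$

The numerator of $k_y(0)$ is $\int_0^y(\phi(0)-\phi(x))\,dx$. So $k_y(0)>0$ for $0<y\le\infty$, while $k_0(0)=0$. This sign excludes cancellations, and we find $\|H\|\ge H(0)\ge p\phi(0)/6$.

If $\nu\ne0$, then $\|H\|>p\phi(0)/6$. Indeed, either $\nu$ has mass on $(0,\infty]$, and then $H(0)$ is strictly larger, or $\nu$ is concentrated at zero, and then $H'(0)\ne0$.

In particular, (10) excludes $p=0$. We conclude that $\lim d/\lambda\ge\phi(0)/6$. Equality requires $p=1$, that is, $\kappa=o(\lambda)$.

#### 7.1.2 Split bins

We treat equal bins at the same time, as the case $\varepsilon=0$. In both cases $\kappa\le CN\lambda^2\varepsilon^2=O(\lambda/L)$. Put

$$
F_1(x)=F_0(x)+\frac\lambda6(1-x^2)\phi(x),\qquad f_1(t)=f_0(t)+\frac\lambda6(it)^3e^{-t^2/2}.
$$

The function $|f_0(t)|=(1+2t^2/M)^{-(M-1)/4}$ decreases with $|t|$ and is at most $e^{-t^2/4}$ on $[-T,T]$. Also $\int|f_0|^{1/2}$ is bounded. For $B\ge4$, Proposition 4 and (3) therefore give

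$$
\int_{-T}^T\frac{|f-f_1|}{|t|}\,dt=o(\lambda),\qquad\int_{|t|>T}|f_1|\,dt=O(\lambda^2). \tag{11}
$$

We claim that, for $B$ large enough,

$$
|f(t)|\le\lambda^2\quad\text{for }T\le|t|\le U, \tag{12}
$$

with $U=\pi/\lambda$ for equal bins and $U=\sqrt L/\lambda$ for split bins.

The Poisson representation, applied to $D_N=\sum_n\mathcal N_n^2/\mu_n-N$, gives

$$
|f(t)|\le C\sqrt N\int_{-\pi}^\pi\prod_ng_{\mu_n}(\sigma_n,\theta+\sigma_n/2)\,d\theta,\qquad\sigma_n=\frac{\lambda t}{Mw_n}.
$$

On the two classes of bins, $\sigma_n$ takes the values $\sigma_\pm=\lambda t/(1\pm\varepsilon)$. Put $\sigma=\max\langle\sigma_\pm\rangle$ and $\zeta=\langle(\sigma_+-\sigma_-)/2\rangle$. The arguments $v_\pm=\theta+\sigma_\pm/2$ satisfy $\langle v_+\rangle^2+\langle v_-\rangle^2\ge\frac12\langle v_+\rangle^2+\frac14\zeta^2$. So Lemma 3 yields

$$
|f(t)|\le\begin{cases}C\exp(-c\sigma^2/\lambda^2-cN\zeta^2)&\text{if }N\le M,\\ C\lambda^{-1}\exp(-c\min(\sigma^2/\lambda^2,M))&\text{if }N>M.\end{cases}
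$$

In the first case the integral over $\theta$ absorbs $\sqrt N$. In the second we used $\sqrt N\le2/\lambda$. Note that $M/L\to\infty$.

If $T\le|t|\le\pi/\lambda$, then $\sigma\ge\lambda T/2$, and (12) follows for large $B$. For split bins and $\pi\le\lambda|t|\le\sqrt L$, we have $2\varepsilon\le|\sigma_+-\sigma_-|\le1$, so that $\sigma,\zeta\ge\varepsilon$. Now $N\varepsilon^2/L=\sqrt2/(\lambda L^2)\to\infty$, and $\varepsilon^2/\lambda^2\ge N\varepsilon^2/2$ if $N>M$. This proves (12).

For split bins, Esseen's smoothing inequality [12, XVI.3] with (11) and (12) gives

$$
\|F-F_1\|\le\frac1\pi\int_{-U}^U\frac{|f-f_1|}{|t|}\,dt+\frac{24\|F_1'\|}{\pi U}=o(\lambda).
$$

The maximum of $|1-x^2|\phi(x)$ is $\phi(0)$. Hence $d\sim\lambda\phi(0)/6$.

#### 7.1.3 Equal bins

By (2), $\hat D$ now lies on a lattice with spacing $\lambda$. If $x'<x$ are midpoints between lattice points, then

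$$
F(x)-F(x')=\frac1{2\pi i}\int_{-\pi/\lambda}^{\pi/\lambda}\frac{e^{-itx'}-e^{-itx}}{(2/\lambda)\sin(\lambda t/2)}\,f(t)\,dt .
$$

The inversion formula for $F_1$ has denominator $t$ and runs over the whole line. The reciprocals of the two denominators differ by $O(\lambda^2|t|)$. Using (11) and (12), and letting $x'\to-\infty$, we find $F=F_1+o(\lambda)$ uniformly at the midpoints. For a midpoint $x$ and $-\frac12\le y<\frac12$, it follows that

$$
(F-F_0)(x+\lambda y)=\lambda\phi(x)\Big(\frac{1-x^2}6-y\Big)+o(\lambda).
$$

The function $\phi(x)(\frac16|1-x^2|+\frac12)$ has its maximum $\frac23\phi(0)$ at $x=0$. This is four times the optimum, and (a) is proved.

### 7.2 $\lambda\to\infty$

Here $\lambda^{-2}=N^2/(2M)$ and $\delta\to0$.

#### 7.2.1 A construction

When points rarely share a bin, the discrepancy is close to a sum of $N$ independent terms. We arrange that each term carries one $N$-th of the degrees of freedom.

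Let $\bar M=(M-1)/N$, and let $W=N(1+\chi^2_{\bar M})$, where $\chi^2_{\bar M}$ has the gamma law with shape $\bar M/2$ and scale $2$. Let $Q$ be the quantile function of $W$. Since $\int_0^1Q=M+N-1$, we can cut $(0,1)$ into consecutive intervals $I_1,\dots,I_{M+N-1}$ with

$$
\int_{I_j}Q=1 .
$$

Their lengths $p_j$ decrease with $j$. The bins are $I_1,\dots,I_{M-1}$ and the union of the last $N$ intervals. This merged bin has measure at most $N/M$.

The number $1/p_j$ is the mean of $Q$ on $I_j$. If $j_k$ labels the interval that contains the $k$-th point, the law of $1/p_{j_k}$ is therefore within Kolmogorov distance $p_1$ of that of $W$. For large $M$, Chernoff's bound gives $\mathsf P[\chi^2_{\bar M}\le\bar M/2]\le e^{-\bar M/16}\le1/M$. So $Q\ge(M-1)/2$ on $(1/M,1)$, and $p_1\le4/M$. Replacing the terms one at a time, we see that

$$
\tilde D=\sum_{k=1}^N\Big(\frac1{Np_{j_k}}-1\Big)
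$$

is within Kolmogorov distance $4N/M$ of $\chi^2_{M-1}$.

If the merged bin is empty, then $D_N\ge\tilde D$. It is occupied with probability at most $N^2/M$.

If no two points share a bin, then $D_N\le\tilde D$. By the Cauchy–Schwarz inequality, $p_j^2\le\int_{I_j}1/Q$, so that $\sum_jp_j^2\le\mathsf E[1/W]\le1/(M-1-2N)$. For large $M$, some bin is therefore shared with probability at most

$$
\frac{N^2}2\Big(\frac1{M-1-2N}+\frac{N^2}{M^2}\Big)\le\frac{N^2}M .
$$

These two one-sided comparisons give $d\le N^2/M+4N/M$.

By Jensen's inequality, these bins have $M^p\le M_p\le\mathsf EW^p$. Hence $M_p\sim M^p$ for all $p\ge1$, and $M_2-M^2=O(MN)$. They thus satisfy the criterion imposed in [1], and for $\alpha<\frac12$ they lie on the side of its critical line where the diagrams diverge.

#### 7.2.2 Arbitrary bins

By the construction, we may assume that $d=O(\lambda^{-2})$. Put

$$
R=\lambda^{1/4},\qquad\mathcal H=\{n:\beta_n<-R\},\qquad m=\sum_{n\in\mathcal H}\mu_n .
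$$

Lemma 1 with $r=1/R$ gives $\Psi^*(1/R)\to0$ and $m\to0$. We will show that the large bins in $\mathcal H$ cause an error of about $m$, and that they are needed to make up for the shift $\delta$ in (2).

Let $S^{(k)}$ and $J^{(k)}$ be the sums in (2) with the $k$-th point left out. Let $A_k$ be the event that $x_k\in\mathcal H$, that no other point is in $\mathcal H$, and that $S^{(k)}+J^{(k)}\le R/2$. The last two conditions are independent of $x_k$. They hold with probability $1-o(1)$, because $m\to0$, because $\mathsf EJ^{(k)}\le\delta$, and because $|\psi^{N-1}-1|\le|\Psi|$ makes $S^{(k)}$ tight.

The events $A_k$ are disjoint, and $\hat D<-R/2$ on each of them. Since $F_0(-R/2)=O(R^{-12})$, we obtain

$$
d\ge(1-o(1))\,m-O(\lambda^{-3}). \tag{13}
$$

In particular, $m=O(\lambda^{-2})$.

Let $\tilde S=\sum_k\beta_{x_k}\mathbf 1[x_k\notin\mathcal H]$, and let $\tilde F$ be the distribution function of $\tilde S-\delta$. Outside $\mathcal H$ we have $\beta_n\ge-\lambda/4$, that is, $w_n\le2/M$. So $\hat D\ne\tilde S-\delta$ with probability at most $m+N^2/M$, and $\|\tilde F-F_0\|=O(\lambda^{-2})$.

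For $y\ge-1$ we have $e^{-y}-1\le-\sin y+C\min(y^2,1)$. With Lemma 1(1), this gives

$$
\log\mathsf Ee^{-\tilde S/R}\le\sum_{n\notin\mathcal H}\mu_n(e^{-\beta_n/R}-1)\le m+C\Psi^*(1/R)\le C .
$$

Hence $\tilde F(-x)\le Ce^{-x/R}$. Also $1-F_0(x)\le Cx^{-4}$ for $x>0$. Splitting the following integral at $\pm R^2$, we find

$$
\mathsf E\tilde S-\delta=\int(F_0-\tilde F)\,dx\ge-C\big(Re^{-R}+R^2\lambda^{-2}+R^{-6}\big)\ge-C\lambda^{-3/2}.
$$

On the other hand, (1) gives $\mathsf E\tilde S=-\sum_{n\in\mathcal H}\mu_n\beta_n\le m\lambda/2$. Therefore

$$
m\ge\frac{2\delta}\lambda-C\lambda^{-5/2}=\frac{N(N-1)}M-o\Big(\frac{N^2}M\Big).
$$

Together with (13), this proves (b).

### 7.3 $\lambda\to\lambda_0\in(0,\infty)$

If (c) fails, there is a subsequence on which $\lambda\to\lambda_0\in(0,\infty)$ and $d(w)\to0$. By Lemma 1, we may assume that $S$ converges in law to some $S_\infty$, and we have $\sum_n\mu_n\min(\beta_n^2,1)\le C$.

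The bins outside $\mathcal G=\{n:|\beta_n|\le N^{-1/4}\}$ then have total measure $O(N^{-1/2})$, and $Mw_n\to1$ uniformly on $\mathcal G$. In particular, $\psi(t)\to1$ for each $t$. Let $K$ be the number of pairs $k<l$ with $x_k=x_l\in\mathcal G$. Then

$$
\mathsf E|J-\lambda K|\le C\delta N^{-1/2}+2N^{-1/4}\,\mathsf EK\to0 .
$$

Write $\mathsf E[K(K-1)\cdots(K-r+1)e^{itS}]$ as a sum over ordered $r$-tuples of distinct pairs. The tuples that form a graph with $a$ vertices and $j$ components contribute $O(N^aM^{j-a})=O(N^{2j-a})$. This tends to zero unless the pairs are disjoint. The tuples of disjoint pairs contribute

$$
\frac{N!}{2^r(N-2r)!}\Big(\sum_{n\in\mathcal G}w_n^2e^{2it\beta_n}\Big)^r\psi(t)^{N-2r}\;\longrightarrow\;\lambda_0^{-2r}\,\mathsf Ee^{itS_\infty}.
$$

Now apply inclusion–exclusion to $\mathbf 1[K=j]$, bounding the truncation error by the factorial moments at $t=0$. It follows that $(S,K)$ converges in law to a pair $(S_\infty,\Pi)$ of independent variables, where $\Pi$ is Poisson with mean $\lambda_0^{-2}$.

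By (2), the variable $S_\infty+\lambda_0\Pi-1/\lambda_0$ must be standard normal. This contradicts Cramér's theorem [12, XV.8], by which independent summands of a normal variable are normal or constant. This proves (c). ∎

## 8 Conclusions

For $M\to\infty$ and $N$ growing like $M^\alpha$, we have found the smallest possible error of the $\chi^2$-distribution for the Lego discrepancy, with its constant, for every $\alpha>0$ other than $\frac12$. Above $\frac12$, the two-loop term of [1] is an error that no binning can reduce. The lattice error of equal bins, which is three times as large, can be removed by splitting their sizes. Below $\frac12$, the $\chi^2$-distribution can be built from the sizes of the bins alone, and the unavoidable error is $N^2/M$.

At $\alpha=\frac12$ every binning fails, and we have not computed the size of the smallest error there. All results concern uniform random points and do not address the power of the corresponding tests.

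## Appendix A

We prove the bound on derivatives used in Lemma 2(3). Let $\xi\le1$, $|\tau|\le1$ and $|\xi u|\le1$. In this appendix, the constants in $O(\cdot)$ may contain a factor $(1+|u|)^C$.

For $0\le r\le1$, let $Z_r$ be $\xi$ times a centered Poisson variable with parameter $r\mu$, plus an independent centered Gaussian with variance $1-r$. Then $Z_1$ has the law of $Z$, the variable $G=Z_0$ is standard normal, and each moment of $Z_r$ is bounded. Let $\gamma(x)$ be a smooth function whose derivatives up to order seven are bounded by $C(1+|u|+|x|)^C$. Then

$$
\begin{aligned}
\frac d{dr}\mathsf E\gamma(Z_r)&=\mathsf E\Big[\mu\big(\gamma(Z_r+\xi)-\gamma(Z_r)-\xi\gamma'(Z_r)\big)-\tfrac12\gamma''(Z_r)\Big]\\
&=\frac\xi6\,\mathsf E\gamma'''(Z_r)+O(\xi^2).
\end{aligned}
$$

The same formula for $\gamma'''$ shows that $\mathsf E\gamma'''(Z_r)=\mathsf E\gamma'''(G)+O(\xi)$. Gaussian integration by parts then gives the familiar expansion

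$$
\mathsf E\gamma(Z)=\mathsf E\Big[\gamma(G)\Big(1+\frac\xi6(G^3-3G)\Big)\Big]+O(\xi^2).
$$

Apply this to $\gamma(x)=\exp(z(x^2-\xi x-1)+iux)$ and to its derivatives with respect to $(\tau,u)$, and expand $e^{-z\xi x}$ in $\xi$. We obtain

$$
h=\mathsf E\Big[e^{z(G^2-1)+iuG}\Big(1+\frac\xi6(G^3-3G)-\xi zG\Big)\Big]+O(\xi^2)=e^{b_0}(1+\xi b_1)+O(\xi^2),
$$

where

$$
b_0=\ell-\tfrac12(1+\eta)u^2,\qquad b_1=\tfrac16(1+\eta)^3(iu)^3+\tfrac12\eta^2iu .
$$

The error bound also holds for the $(\tau,u)$-derivatives up to order four.

On the other hand, $b=b_0+\xi b_1+\frac23\xi^2z^3$. Since $|\xi u|\le1$ and $|1+\eta|^3\le\operatorname{Re}(1+\eta)$, the real part of $b$ is bounded above, and it remains so if $\xi$ is decreased. Taylor's theorem in $\xi$ gives $e^b=e^{b_0}(1+\xi b_1)+O(\xi^2)$, again with derivatives up to order four. The fourth derivatives of $h-e^b$ are therefore $O(\xi^2)$, as required.

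## References

[1] A. van Hameren and R. Kleiss, *Scaling limits for the Lego discrepancy*, arXiv:hep-ph/9904343.

[2] H. B. Mann and A. Wald, *On the choice of the number of class intervals in the application of the chi square test*, Ann. Math. Statist. 13 (1942) 306–317.

[3] G. P. Steck, *Limit theorems for conditional distributions*, Univ. California Publ. Statist. 2 (1957) 237–284.

[4] C. Morris, *Central limit theorems for multinomial sums*, Ann. Statist. 3 (1975) 165–188.

[5] G. A. Rempała and J. Wesołowski, *Double asymptotics for the chi-square statistic*, arXiv:1609.03060.

[6] K. J. Koehler and K. Larntz, *An empirical investigation of goodness-of-fit statistics for sparse multinomials*, J. Amer. Statist. Assoc. 75 (1980) 336–344.

[7] J. K. Yarnold, *Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set*, Ann. Math. Statist. 43 (1972) 1566–1580.

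[8] F. Götze and V. V. Ulyanov, *Asymptotic distribution of $\chi^2$-type statistics*, preprint, Universität Bielefeld (2003).

[9] R. E. Gaunt, A. M. Pickett and G. Reinert, *Chi-square approximation by Stein's method with application to Pearson's statistic*, Ann. Appl. Probab. 27 (2017) 720–756.

[10] S. M. Mirakhmedov, S. R. Jammalamadaka and I. B. Mohamed, *On Edgeworth expansions in generalized urn models*, J. Theor. Probab. 27 (2014) 725–753.

[11] C.-G. Esseen, *Fourier analysis of distribution functions*, Acta Math. 77 (1945) 1–125.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971).

[13] *Zero-disparity distribution synthesis: fast exact calculation of chi-squared statistic distribution for discrete uniform histograms*, arXiv:2506.23416.
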